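\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\EE}{\boldsymbol{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\UTV}{\operatorname{UTV}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal investment around an arbitrary default time:\\
small transaction costs and the dimension of the compensator}
\author{Claude}
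\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portfolio problems with default are usually solved under the density or the
intensity hypothesis. When the compensator of the default is singular, as it is
for the time at which a Brownian motion attains its maximum, the frictionless
value is infinite. We study a Black--Scholes asset that jumps by a fixed
fraction at an arbitrary random time and is traded under proportional
transaction costs $\eps$. An optimal portfolio then always exists. For
logarithmic utility, we express the value up to and including default through
truncated variations of the compensator, within an additive constant that
depends neither on $\eps$ nor on the default time. If default occurs before the
horizon and the compensator has local dimension $d\in[0,1]$ there, this value is
$(\frac{1-d}{1+d}+o(1))\ln(1/\eps)$. After default, a similar functional of the
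information drift gives the leading order, provided that the Brownian motion
remains a semimartingale and the functional is slowly varying and unbounded. For
default at the Brownian maximum, the total value is asymptotic to
$\frac43\ln(1/\eps)$.
\end{abstract}

\section{Introduction}
We consider an agent who invests in a bond and in a stock exposed to default,
and who may keep trading once default has occurred. The stock follows a
geometric Brownian motion driven by $W$, except for a jump by a fixed fraction
at a random time $\tau$. The agent observes the progressive enlargement $\bG$ of
a reference filtration $\bF$ by $\tau$. We ask how much this agent can earn, and
with which strategy, when $\tau$ satisfies none of the usual hypotheses.

The problem has been studied under successively weaker conditions. In \cite{JP}
it is split into a before-default and an after-default part under the density
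hypothesis of \cite{EJJ}. Log-optimal portfolios are characterized in \cite{CY}
for an $\bF$-adapted price stopped at a random time, and in \cite{AC} for such a
price after an honest time. Salmer\'on, Di Nunno and D'Auria \cite{SDD} use
forward integration to reach default times with no density, their leading
example being the time at which $W$ attains its maximum. They show that a local
maximum of the logarithmic problem requires the \emph{intensity hypothesis},
namely that the compensator $\Lambda$ of the default be absolutely continuous.
In the leading example $\Lambda$ is singular, and their candidate strategy is a
Hida distribution and not an admissible portfolio. There is also arbitrage just
after that time \cite{Im,FJS}. Singular compensators arise in information-based
credit models as well \cite{BBE}. When $\Lambda$ is singular the frictionless
value is infinite. It therefore neither tells the agent how to trade nor
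distinguishes one such default time from another.

The purpose of this paper is to treat all default times, at the price of an
arbitrarily small proportional transaction cost $\eps$. An optimal portfolio
then exists for every $\tau$ and every increasing concave utility
(Theorem~\ref{th:exist}). For logarithmic utility the value is, up to a bounded
term, the sum of a value $V^b(\eps)$ up to and including default and a value
$V^a(\eps)$ after default. Our main result, Theorem~\ref{th:before}, states that
for all small $\eps$
\begin{equation}\label{eq:main}
\Big|V^b(\eps)-\int_1^{1/\eps}\EE\Big[\sup\sum_k
\big(\Lambda(I_k)-x^2|I_k|-\eps x\big)\Big]\frac{dx}{x}\Big|\le C ,
\end{equation}
where the supremum runs over finite families of disjoint time intervals. The
constant depends only on the market coefficients and the horizon. It is the same
for all filtrations $\bF$ and all random times $\tau$. The supremum is taken
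path by path, so no control problem is left to solve, and the proof provides a
strategy that is optimal up to a constant.

Formula \eqref{eq:main} replaces the alternative between having an intensity
and not having one by a continuous scale. If $\tau$ occurs before the horizon
and $\Lambda$ has local dimension $d\in[0,1]$ at $\tau$, then
\[
V^b(\eps)=\Big(\frac{1-d}{1+d}+o(1)\Big)\ln\frac1\eps ,
\]
see Theorem~\ref{th:dim}. Informally, holding leverage $x$ on $\delta^{-d}$
intervals of length $\delta$ costs $\delta^{-d}(x^2\delta+\eps x)$ in risk and
fees, and this can be kept bounded up to $x=\eps^{-(1-d)/(1+d)}$.

After default we assume that some $\bG$-Brownian motion is available, which is
the case when $W$ is a $\bG$-semimartingale. Theorem~\ref{th:after} compares
$V^a(\eps)$ with a pathwise functional of the information drift. The two are
asymptotically equal when that functional is slowly varying and unbounded. This
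extends the classical expression of the insider's gain as half the energy of the
drift \cite{AIS,ADI} to drifts of infinite energy. For the two examples of
\cite{SDD} we obtain the following coefficients of $\ln(1/\eps)$.
\begin{center}
\begin{tabular}{lcccc}
default time & intensity & before & after & total\\\hline
maximum of $W$ on $[0,T]$ & no & $1/3$ & $1$ & $4/3$\\
last passage of $W$ at $W_T/2$ & yes & $0$ & $2$ & $2$
\end{tabular}
\end{center}
Over the whole horizon, the example that has an intensity is thus the more
valuable one.

We now place these results in the literature. Our model is that of \cite{SDD}
with constant coefficients and with no Poisson term in the price, although $\bF$
may contain a Poisson random measure. Existence of optimizers under transaction
costs without the semimartingale property goes back to \cite{Gu}, see also
\cite{CzS}, and our existence proof is of the same kind. The small-cost
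expansions of \cite{JS,KM} are taken around a frictionless optimizer, which does
not exist here. The suprema in \eqref{eq:main} are the upward truncated
variations of \L ochowski \cite{Lo1,Lo2}. He introduced the stopping times that
compute them, and he observed that the upward truncated variation of the
log-price gives the best return of a clairvoyant trader who pays a commission.
Their relation with taut strings is used in \cite{LP}, and the decomposition of
a variational problem over level sets is standard in total variation
minimization \cite{Ch}. Our contribution is to apply these tools to the
compensator at all levels of leverage at once, and to show that an adapted
investor loses only a constant against the pathwise optimum. We know of no
earlier determination of the value for default times with a singular compensator.

The paper is organized as follows. Section~\ref{sec:model} describes the market.
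Section~\ref{sec:opt} proves existence and treats the problems after and before
default. Section~\ref{sec:small} contains the dimension formula and the
examples, and Section~\ref{sec:concl} concludes. Three technical lemmas are
proved in Appendix~\ref{app}.

\section{A market model with default risk}\label{sec:model}
Let $\bF=(\mathcal F_t)$ be a filtration satisfying the usual conditions, $W$ an
$\bF$-Brownian motion and $T<\infty$ the horizon. Let $\tau$ be any random
variable with values in $(0,\infty]$, and let $\bG$ be the smallest filtration
satisfying the usual conditions that contains $\bF$ and makes $\tau$ a stopping
time. Adaptedness, predictability and stopping times refer to $\bG$ unless
stated otherwise. We write $\zeta:=\tau\wedge T$ and $H_t:=\one_{\{\tau\le t\}}$,
and we denote by $\Lambda$ the $\bG$-compensator of $H$ stopped at $T$. We
regard $\Lambda$ as a random measure on $(0,\zeta]$. It may have a singular part
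and atoms. For predictable $f\ge0$,
\begin{equation}\label{eq:comp}
\EE[f_\tau;\,\tau\le T]=\EE\int_0^T f_t\,d\Lambda_t ,
\qquad\text{and in particular}\quad \EE\Lambda_T\le1 .
\end{equation}

The bond is constant, and the price of the stock is
\begin{equation}\label{eq:price}
S_t=\bar S_t(1+\kappa H_t),\qquad
\bar S_t=s_0\exp\big(\sigma W_t+(\mu-\sigma^2/2)t\big),
\end{equation}
with constants $s_0,\sigma>0$, $\mu\in\mathbb R$ and $\kappa>-1$, $\kappa\ne0$.
This is the solution of the forward equation
$d^-S/S_-=\mu\,dt+\sigma\,d^-W+\kappa\,dH$ used in \cite{SDD}. Throughout, $C$
denotes a constant that depends only on $(\mu,\sigma,\kappa,T)$ and may change
from line to line. A subscript indicates any further dependence.

Before default, the information drift is bounded uniformly in $\tau$. Estimates
of this type are known, see for instance \cite{CY}, and we include the short
proof.

\begin{Lemma}\label{lem:drift}
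There is a predictable process $\alpha$ with $\EE\int_0^\zeta\alpha_t^2dt\le2$
such that $W-\int_0^\cdot\alpha_t\,dt$, stopped at $\zeta$, is a stopped
$\bG$-Brownian motion.
\end{Lemma}
\begin{proof}
Let $m$ be the martingale part of the Az\'ema supermartingale
$Z_t=\PP(\tau>t\,|\,\mathcal F_t)$, and write $d\langle W,m\rangle=k\,dt$. By the
Jeulin--Yor formula \cite{Je}, the decomposition holds with $\alpha=k/Z_-$. Since
$k^2dt\le d\langle m^c\rangle$,
\[
\EE\int_0^\zeta\alpha_t^2\,dt\le
\EE\int_0^T\one_{\{Z_{t-}>0\}}\frac{d\langle m^c\rangle_t}{Z_{t-}} .
\]
For $\delta>0$, the function $f(z)=(z+\delta)\ln\frac{z+\delta}{1+\delta}-z$ is
convex and decreasing on $[0,1]$, with $f''(z)=1/(z+\delta)$ and
$f(0)-f(1)\le1$. It\^o's formula for $f(Z)$ gives
$\frac12\EE\int_0^T(Z_-+\delta)^{-1}d\langle m^c\rangle\le1$. Let
$\delta\downarrow0$.
\end{proof}

The stock is bought at $(1+\eps)S$ and sold at $(1-\eps)S$, where $0<\eps<1$.

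\begin{Definition}
A \emph{simple strategy} is an adapted, left-continuous and piecewise constant
process $\varphi=(\varphi^0,\varphi^1)$ of holdings in the bond and the stock. It
starts from $(1,0)$ and makes a.s.\ finitely many trades, each satisfying
\begin{equation}\label{eq:sf}
\varphi^0_{t+}-\varphi^0_t\le-S_t(\varphi^1_{t+}-\varphi^1_t)
-\eps S_t|\varphi^1_{t+}-\varphi^1_t| .
\end{equation}
Its book value and its liquidation value are
\[
X:=\varphi^0+\varphi^1S,\qquad L:=X-\eps|\varphi^1|S .
\]
We denote by $\cA_0$ the convex set of simple strategies with $L\ge0$ on $[0,T]$.
The set $\cA$ of \emph{admissible strategies} consists of the predictable
processes of finite variation that are limits, a.s.\ for all $t$, of sequences
in $\cA_0$.
\end{Definition}

A strict inequality in \eqref{eq:sf} means that cash is discarded. A trade at
time $\tau$ takes place at the post-default price, so the position exposed to the
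jump is the predictable one, $\varphi^1_\tau$. The definition does not require
$S$ to be a $\bG$-semimartingale.

\section{Optimization Problem}\label{sec:opt}
We first show that the problem has a solution.

\begin{Theorem}\label{th:exist}
Let $U:(0,\infty)\to\mathbb R$ be increasing and concave, with $U(0):=U(0+)$. For
every $\tau$ and every $\eps\in(0,1)$, the supremum of $\EE[U(L_T)]$ over $\cA$ is
finite, is attained, and equals the supremum over $\cA_0$.
\end{Theorem}
\begin{proof}
Let $\varphi\in\cA_0$, and let $\Theta_t=\sum_{u<t}S_u|\varphi^1_{u+}-\varphi^1_u|$
be its turnover. Suppose that $|S_u-S_v|\le\frac\eps2S_v$ for all $u,v\in[s,t]$.
By \eqref{eq:sf} and $\eps|\varphi^1_s|S_s\le X_s$,
\begin{align*}
X_t&\le X_s+\varphi^1_s(S_t-S_s)+\sum_{s\le u<t}
\Big((\varphi^1_{u+}-\varphi^1_u)(S_t-S_u)-\eps S_u|\varphi^1_{u+}-\varphi^1_u|\Big)\\
&\le\tfrac32X_s-\tfrac\eps2(\Theta_t-\Theta_s).
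\end{align*}
So $X+\frac\eps2\Theta$ is multiplied by at most $3/2$ over such an interval. At
default it is multiplied by at most $1+|\kappa|/\eps$. If $n$ is the number of
successive moves of size $\eps/8$ made by $\ln\bar S$ on $[0,T]$, it follows that
\[
X_t+\tfrac\eps2\Theta_t\le\Xi:=(1+|\kappa|/\eps)(3/2)^{n+2},\qquad 0\le t\le T .
\]
The renewal count $n$ has all exponential moments, so $\Xi$ has all moments. In
particular $U(L_T)$ is dominated by an integrable variable that does not depend
on $\varphi$.

Take a maximizing sequence in $\cA_0$ that discards no cash. The total variations
of its two components are bounded by $2\Theta_T$ and $\Theta_T/\inf_{t\le T}S_t$,
hence they are bounded in $L^1$. By the compactness result of Campi and
Schachermayer \cite{CS}, a sequence of predictable processes with fixed initial
value and with total variations bounded in $L^1$ has forward convex combinations
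that converge, a.s.\ for all $t$, to a predictable process of finite variation.
The limit belongs to $\cA$. By concavity and Fatou's lemma, its expected utility
is at least the supremum over $\cA_0$.

Conversely, let $\varphi^n\in\cA_0$ converge to $\varphi\in\cA$, and let
$\delta\in(0,1)$. Apply dominated convergence to
$(1-\delta)\varphi^n+\delta(1,0)$. It shows that the supremum over $\cA_0$ is at
least $(1-\delta)\EE[U(L_T)]+\delta U(1)$. Let $\delta\downarrow0$.
\end{proof}

From now on $U=\ln$, and we work with simple strategies. We set
\[
V(\eps):=\sup_{\cA_0}\EE\ln L_T,\qquad
V^b(\eps):=\sup_{\cA_0}\EE\ln L_\zeta,\qquad
V^a(\eps):=\sup_{\varphi\in\cA_0,\ \varphi=(1,0)\text{ on }[0,\zeta]}\EE\ln L_T .
\]
In upper bounds we may always assume that no cash is discarded and that
$L\ge1/2$. Indeed, averaging a strategy with $(1,0)$ lowers its utility by at
most $\ln2$.

\subsection{Truncated variation and trading}
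For a c\`adl\`ag function $Y$ on $[t_0,t_1]$ and $c>0$, the upward truncated
variation is
\[
\UTV^c(Y):=\sup\sum_k\big(Y_{v_k}-Y_{u_k}-c\big).
\]
The supremum runs over finite, possibly empty, families of disjoint intervals
$(u_k,v_k]\subset(t_0,t_1]$. We write $\iota(t):=t$, and $|O|$ for the Lebesgue
measure of a set $O$. Put $b_0:=t_0$ and, with $\inf\emptyset=\infty$,
\[
a_i:=\inf\Big\{t>b_{i-1}:Y_t-\inf_{[b_{i-1},t]}Y\ge c\Big\},\qquad
b_i:=t_1\wedge\inf\Big\{t\ge a_i:\sup_{[a_i,t]}Y-Y_t\ge c\Big\}.
\]
Let $N$ be the number of finite $a_i$. For $i\le N$ put
$\underline y_i:=\inf_{[b_{i-1},a_i]}Y$ and $\overline y_i:=\sup_{[a_i,b_i]}Y$,
and let $O:=\bigcup_{i\le N}[a_i,b_i]$. Part (i) of the next lemma is due to
\L ochowski \cite{Lo2}.

\begin{Lemma}\label{lem:utv}
Suppose that $Y$ has no negative jumps. Then $N<\infty$ and the following hold.
\begin{itemize}
\item[(i)] $\UTV^c(Y)=\sum_{i\le N}(\overline y_i-\underline y_i-c)$. There is a
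c\`adl\`ag function $g$ of finite variation, with $g_t$ depending only on the path
of $Y$ up to $t$, such that $0\le Y-g\le c$ and the total increase of $g$ is
$\UTV^c(Y)$.
\item[(ii)] $Y_{a_i-}\le\underline y_i+c$ and $Y_{b_i}\ge\overline y_i-c$ for
$i\le N$.
\item[(iii)] For every $\gamma\ge0$,
\[
\UTV^{c/2}(Y+\gamma\iota)-\UTV^c(Y)\ge\max\{cN/2,\ \gamma|O|-cN/2\}.
\]
\end{itemize}
\end{Lemma}

The other two lemmas concern an auxiliary market on an interval $[T_0,T_1]$
between stopping times, with $T_1\le T$. Its cost parameter is $\eps$, and its
price $P$ is continuous, with
\begin{equation}\label{eq:aux}
dP/P=\sigma\,d\widehat W+dD .
\end{equation}
Here $\widehat W$ is a $\bG$-Brownian motion on $[T_0,T_1]$, and $D$ is continuous
and adapted, with integrable variation $\int|dD|$. Consider a simple strategy with
$L>0$ that discards no cash. Its leverage $\pi:=\varphi^1P/X$ satisfies
$|\pi|<1/\eps$. Between trades, It\^o's formula gives
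\begin{equation}\label{eq:dyn}
d\ln X=\pi\frac{dP}P-\frac{\sigma^2}2\pi^2dt,\qquad
d\pi=\pi(1-\pi)\Big(\frac{dP}P-\sigma^2\pi\,dt\Big).
\end{equation}
A trade that moves the leverage from $\pi$ to $\pi'$ multiplies $X$ by
$(1+s\eps\pi)/(1+s\eps\pi')$, where $s$ is the sign of $\pi'-\pi$. It therefore
lowers $\ln X$ by at least $\frac\eps2|\pi'-\pi|$. It lowers $\ln X$ by at most
$2\eps|\pi'-\pi|$ when $\eps|\pi|$ and $\eps|\pi'|$ are at most $1/2$. Writing
$\sum|\Delta\pi|$ for the sum over the trades in $[T_0,T_1)$, we obtain
\begin{equation}\label{eq:upper}
\EE\ln\frac{X_{T_1}}{X_{T_0}}\le
\EE\Big[\int\pi\,dD-\frac{\sigma^2}2\int\pi^2dt-\frac\eps2\sum|\Delta\pi|\Big].
\end{equation}
In upper bounds we may thus also assume that $\EE\sum|\Delta\pi|<\infty$.

A \emph{target} is an adapted, left-continuous step process $q$ with finitely
many jumps, which vanishes outside $(T_0,T_1]$. Its total variation $\Var(q)$
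includes the first jump from zero and the last jump back to zero.

\begin{Lemma}\label{lem:track}
Let $0<\eta\le1/2$, and let $q$ be a target with $\eps(1+|q|)\le\eta^2$ and
$\EE\Var(q)<\infty$. There is a simple strategy with $L>0$, starting from one unit
of cash at $T_0$, such that $|\pi-q|\le\eta|q|$ and
\[
\EE\ln L_{T_1}\ge\EE\Big[\int q\,dD-\frac{\sigma^2}2\int q^2dt
-C\eta\int\big(|q||dD|+(1+q^2)dt\big)-C\eps\Var(q)\Big].
\]
\end{Lemma}

For $r\in(1,2]$, fix an even $C^2$ function $\chi$ with values in $[0,1]$, equal to
$0$ on $[-1,1]$ and to $1$ outside $(-r,r)$. For the integers $j\ge0$ with
$r^j\le1/\eps$, put $x_j:=r^j$ and $\chi_j:=\chi(\pi/x_j)$. Summing geometric series
gives
\begin{equation}\label{eq:levels}
\begin{gathered}
\log_r(1\vee|\pi|)\le1+\sum_j\chi_j,\qquad
|\pi|\le r+r(r-1)\sum_jx_j\chi_j,\\
(r-1)\sum_jx_j^2\chi_j\le\frac{r^2}2\pi^2 .
\end{gathered}
\end{equation}

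\begin{Lemma}\label{lem:levels}
Let $R^j$ be adapted c\`adl\`ag processes of finite variation with values in
$[0,1]$. For every simple strategy with $L>0$ that discards no cash,
\[
\eps\,\EE\sum_jx_j\int_{(T_0,T_1]}\chi_j\,dR^j\le
C_r\,\EE\Big[1+\eps\sum|\Delta\pi|+\int|\pi||dD|+\int\pi^2dt\Big].
\]
\end{Lemma}

The proofs of the three lemmas are in Appendix~\ref{app}.

\subsection{After Default: Logarithmic Case}
In this subsection only, we make the following assumption.

\begin{Assumption}\label{ass}
There is a continuous $\bG$-local martingale $\widehat W$ that vanishes on
$[0,\zeta]$ and satisfies $\langle\widehat W\rangle_t=t-\zeta$ on $[\zeta,T]$.
\end{Assumption}

We put $A:=W-W_\zeta-\widehat W$ on $[\zeta,T]$. If $W$ is a $\bG$-semimartingale, we
take for $\widehat W$ its martingale part after $\zeta$, and $A$ is then the
cumulative information drift. We do not require $A$ to be absolutely continuous,
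or even of finite variation. With truncated variations taken on $[\zeta,T]$,
define
\[
F^a(x,c):=\UTV^c(A-x\iota)+\UTV^c(-A-x\iota),\qquad
I^a(\eps):=\int_0^{1/\eps}\EE F^a(x,\eps)\,dx .
\]
Both functions are nonincreasing in each argument. They are finite, and
$F^a(0,c)$ is integrable, because $A$ is a difference of two Brownian paths and
the truncated variation of Brownian motion is integrable \cite{Lo1}. If
$dA=\alpha\,dt$, then $I^a(\eps)$ increases to $\frac12\EE\int_\zeta^T\alpha^2dt$ as
$\eps\downarrow0$.

\begin{Theorem}\label{th:after}
Let Assumption~\ref{ass} hold. For every $\eta\in(0,1)$ there is $K\ge1$,
depending only on $\eta$ and $(\mu,\sigma,T)$, such that for $\eps\le K^{-2}$
\begin{equation}\label{eq:after}
|V^a(\eps)-I^a(\eps)|\le\eta I^a(\eps)+K\big(1+I^a(\eps/K)-I^a(K\eps)\big).
\end{equation}
In particular, if $I^a$ is unbounded and slowly varying at $0$, then
$V^a(\eps)\sim I^a(\eps)$ as $\eps\downarrow0$.
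\end{Theorem}
\begin{proof}
\emph{Step 1: smoothing the drift inside the spread.} Put $\delta:=\eps/(4\sigma)$.
The two-sided Skorokhod problem gives a continuous adapted process $A^\delta$ of
finite variation, starting from $0$, with $|A-A^\delta|\le\delta$. It increases only
when $A-A^\delta=\delta$ and decreases only when $A-A^\delta=-\delta$. Let $\Gamma$ be
its variation process. We claim that
\begin{equation}\label{eq:gamma}
\UTV^c(\Gamma-x\iota)\le F^a(x,c)\qquad\text{for }x\ge0,\ 0<c\le2\delta .
\end{equation}
Let $I=(u,v]$ satisfy $\Gamma(I)>0$. The closed set
$\{t\in[u,v]:|A_t-A^\delta_t|=\delta\}$ splits into finitely many consecutive blocks
on which $A-A^\delta$ has alternating signs. Let $u_0$ be its first point, and $u_k$
the last point of the $k$-th block. Then $|A_{u_k}-A_{u_{k-1}}|$ equals
$\Gamma((u_{k-1},u_k])$ for $k=1$, and exceeds it by $2\delta$ for $k\ge2$. Hence
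\[
\sum_k\big(|A_{u_k}-A_{u_{k-1}}|-x(u_k-u_{k-1})-c\big)\ge\Gamma(I)-x|I|-c .
\]
Summing over disjoint intervals $I$ proves \eqref{eq:gamma}. In particular
$\Gamma_T$ is integrable.

The price $P:=S\exp(\sigma(A^\delta-A))$ satisfies \eqref{eq:aux} on $[\zeta,T]$, with
$dD=\sigma\,dA^\delta+\mu\,dt$, and $|\ln(P/S)|\le\eps/4$. The bid--ask interval of
$S$ with cost $\eps$ contains that of $P$ with cost $\eps/2$, and is contained in
that of $P$ with cost $2\eps$. So $V^a(\eps)$ lies between the values of these two
auxiliary markets.

\emph{Step 2: upper bound.} Consider $P$ with cost $\eps/2$, a strategy with
$L\ge1/2$, and $J:=\sigma\EE\int|\pi|\,d\Gamma<\infty$. Fix $r\in(1,2]$ and a small
$\theta\le1/(2\sigma)$. Apply Lemma~\ref{lem:utv}(i) to
$Y^j=\Gamma-r^{-5}\sigma x_j\iota$ with $c=\theta\eps$, and put
$R^j:=(Y^j-g^j)/(\theta\eps)$. By \eqref{eq:gamma},
\[
\int\chi_j\,d\Gamma\le r^{-5}\sigma x_j\int\chi_j\,dt
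+F^a(r^{-5}\sigma x_j,\theta\eps)+\theta\eps\int\chi_j\,dR^j .
\]
Since $F^a$ is nonincreasing in $x$ and $2\sigma/\eps\le1/(\theta\eps)$,
\[
(r-1)\sum_jx_j\EE F^a(r^{-5}\sigma x_j,\theta\eps)
\le r\int_0^{2/\eps}\EE F^a(r^{-5}\sigma x,\theta\eps)\,dx
\le\frac{r^6}\sigma I^a(\theta\eps).
\]
Also $F^a(x,\theta\eps)\ge\Gamma_T-xT-\theta\eps$. Integrating this over
$0\le x\le\sigma r/(r-1)$ gives, for $\theta$ small,
$\sigma r\EE\Gamma_T\le(r-1)I^a(\theta\eps)+C_r$. We combine these estimates with
\eqref{eq:levels} and Lemma~\ref{lem:levels}, and obtain
\[
J\le(r^7+r-1)I^a(\theta\eps)+\frac{\sigma^2}{2r^2}\EE\int\pi^2dt+C_r
+C_r\theta\Big(J+\EE\Big[\eps\sum|\Delta\pi|+\int\pi^2dt\Big]\Big).
\]
If $C_r\theta\le1-1/r$, the term $J$ on the right is absorbed at the cost of a
factor $r$. By \eqref{eq:upper},
\[
\EE\ln X_T\le J+\EE\Big[\int\Big(\mu\pi-\frac{\sigma^2}2\pi^2\Big)dt
-\frac\eps4\sum|\Delta\pi|\Big].
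\]
For $\theta$ small enough, depending on $r$, the total coefficients of
$\EE\int\pi^2dt$ and $\EE\sum|\Delta\pi|$ are negative. Therefore
\begin{equation}\label{eq:aup}
V^a(\eps)\le r(r^7+r-1)I^a(\theta\eps)+C_r .
\end{equation}

\emph{Step 3: lower bound.} Consider $P$ with cost $2\eps$. Let $\eta$ be small and
$\eps\le\eta^2/4$. Put
\[
c:=\eps\max\{1,4/(\sigma\eta^2)\},\qquad c':=\eps\wedge2\delta,\qquad
\Delta:=I^a(c/2)-I^a(c).
\]
Let $h:=1/(nc)$ and $y_j:=jh$ for $1\le j\le n$. Apply Lemma~\ref{lem:utv} to the
continuous processes $\pm A-y_j\iota$ with threshold $c$. Let $O_j^\pm$ be the
unions of the resulting intervals $(a_i,b_i]$, and $N_j^\pm$ their numbers. Define
the target
\[
p:=h\sum_j\big(\one_{O_j^+}-\one_{O_j^-}\big),\qquad |p|\le1/c .
\]
Below, $o(1)$ refers to $n\to\infty$ and is the error of a Riemann sum of a bounded
monotone function. By Lemma~\ref{lem:utv}(iii),
\begin{equation}\label{eq:varp}
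\tfrac c2\,\EE\Var(p)\le ch\,\EE\sum_j(N_j^++N_j^-)\le2\Delta+o(1).
\end{equation}
If a time belongs to $m$ of the sets $O_j^+$, then the corresponding $hy_j$ sum to
at least $(mh)^2/2$, and likewise for $O_j^-$. Hence
$p^2/2\le h\sum_jy_j(\one_{O_j^+}+\one_{O_j^-})$. Moreover, for each of the processes
$Y=\pm A-y_j\iota$, parts (i) and (ii) of the lemma give
$\sum_i(Y_{b_i}-Y_{a_i})\ge\UTV^c(Y)-cN$. It follows that
\[
\EE\Big[\int p\,dA-\frac12\int p^2dt\Big]\ge I^a(c)-2\Delta-o(1).
\]
Replacing $A$ by $A^\delta$ changes $\int p\,dA$ by at most
$\delta\Var(p)\le c\Var(p)$. So the same bound holds for $A^\delta$, with $6\Delta$ in
place of $2\Delta$.

Next, the set $\{|p|>x\}$ is a union of $n(x)$ intervals, with
$\int_0^\infty n(x)\,dx\le\Var(p)$. By \eqref{eq:gamma}, its $\Gamma$-measure is at
most $F^a(x,c')+x|\{|p|>x\}|+c'n(x)$. Integrating over $x\le1/c$ and using
\eqref{eq:varp} gives
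\[
\EE\int|p|\,d\Gamma\le I^a(c')+\frac12\EE\int p^2dt+4\Delta+o(1).
\]
Now apply Lemma~\ref{lem:track} to $q=\vartheta p/\sigma$, with
$\vartheta\in[1/2,1]$. The choice of $c$ ensures that $2\eps(1+|q|)\le\eta^2$. Using
$|\mu p/\sigma|\le\eta p^2+C/\eta$, we get
\[
V^a(\eps)\ge\vartheta I^a(c)
+\Big(\frac{\vartheta(1-\vartheta)}2-C\eta\Big)\EE\int p^2dt
-C\eta I^a(c')-C\Delta-C_\eta-o(1).
\]
The choice $\vartheta=1-4C\eta$ makes the second term nonnegative. Letting
$n\to\infty$,
\begin{equation}\label{eq:alow}
V^a(\eps)\ge(1-C\eta)I^a(c)-C\eta I^a(c')-C\Delta-C_\eta .
\end{equation}
For $K$ large, all the arguments of $I^a$ in \eqref{eq:aup} and \eqref{eq:alow} lie
in $[\eps/K,K\eps]$. Taking $r$ close to $1$ and renaming $\eta$ gives
\eqref{eq:after}.
\end{proof}

\subsection{Before Default: Logarithmic Case}
Here $\tau$ is again arbitrary. With the truncated variation taken on
$[0,\zeta]$, define
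\[
F^b(x):=\UTV^{\eps x}(\Lambda-x^2\iota),\qquad
I^b(\eps):=\int_1^{1/\eps}\EE F^b(x)\,\frac{dx}x .
\]
The function $F^b$ is nonincreasing and $0\le F^b\le\Lambda_T$, so $\EE F^b\le1$.

\begin{Theorem}\label{th:before}
There are $\eps_0>0$ and $C<\infty$, depending only on $(\mu,\sigma,\kappa,T)$, such
that for every $\bF$, every $\tau$ and every $\eps\le\eps_0$,
\[
I^b(\eps)-C\le V^b(\eps)\le\sup_{\cA_0}\EE\ln X_\zeta\le I^b(\eps)+C .
\]
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:drift}, the price $P=\bar S$ satisfies \eqref{eq:aux} on
$[0,\zeta]$, with $dD=(\mu+\sigma\alpha)dt$ and
$\EE\int_0^\zeta(\mu+\sigma\alpha)^2dt\le C$. Let $\bar X$ and $\pi$ be the book value
and the leverage computed with $\bar S$. Then $X_\zeta=\bar X_\zeta$ on
$\{\tau>T\}$, while on $\{\tau\le T\}$
\begin{equation}\label{eq:jump}
X_\tau=\bar X_\tau(1+\kappa\pi_\tau),\qquad
L_\tau=\bar X_\tau\big(1+\kappa\pi_\tau-\eps(1+\kappa)|\pi_\tau|\big).
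\end{equation}
We take $\eps_0:=\min\{1/16,\ |\kappa|/(2+2\kappa)\}$.

\emph{Lower bound.} Let $x_j=2^j$, and let $n$ be the largest integer with
$\eps x_n\le1/8$. For $1\le j\le n$, apply Lemma~\ref{lem:utv} to
$Y=\Lambda-x_j^2\iota$ with $c=\eps x_j$. Denote the resulting set and number by
$O_j$ and $N_j$. By (ii),
\[
\Lambda([a_i,b_i])\ge\overline y_i-Y_{a_i-}\ge\overline y_i-\underline y_i-c ,
\]
so (i) gives
\begin{equation}\label{eq:capture}
\Lambda(O_j)\ge F^b(x_j).
\end{equation}
Since $F^b(x_{j-1})=\UTV^{c/2}(Y+\frac34x_j^2\iota)$, part (iii) gives
\[
\eps x_jN_j\le2\big(F^b(x_{j-1})-F^b(x_j)\big),\qquad
x_j^2|O_j|\le\tfrac83\big(F^b(x_{j-1})-F^b(x_j)\big).
\]
The right-hand sides telescope. The total cost of all levels is therefore bounded,
however many levels there are:
\begin{equation}\label{eq:telescope}
\sum_{j=1}^n\big(x_j^2|O_j|+\eps x_jN_j\big)\le5\Lambda_T .
\end{equation}

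If $\Lambda$ has an atom at $a_i$, the position has to be opened just before
$a_i$. This is possible. The time $a_i$ is the d\'ebut of a predictable set that
contains its graph, so it is a predictable time and has an announcing sequence
\cite[I.2.13 and I.2.15]{JaS}. Choose a term $a_i'<a_i$ of this sequence, and put
$O_j':=\bigcup_i(a_i'\wedge\zeta,b_i]\supset O_j$, where $b_i=\zeta$ if $a_i=\infty$.
Let $N_j'$ be the number of nonempty intervals in this union. As $a_i'$ moves
along the announcing sequence, $a_i-a_i'\to0$ on $\{a_i<\infty\}$, and the interval
becomes empty on $\{a_i=\infty\}$. We can therefore choose the $a_i'$ so that
\[
\EE\big[x_j^2|O_j'|+\eps x_jN_j'\big]\le\EE\big[x_j^2|O_j|+\eps x_jN_j\big]+2^{-j}.
\]
Define the target
\begin{equation}\label{eq:target}
q:=\operatorname{sgn}(\kappa)\max_{1\le j\le n}x_j\one_{O_j'} .
\end{equation}
It satisfies $q^2\le\sum_jx_j^2\one_{O_j'}$ and $\Var(q)\le2\sum_jx_jN_j'$. Hence
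$\EE[\int q^2dt+\eps\Var(q)]\le C$ by \eqref{eq:telescope}, and
$\EE\int|q||dD|\le C$ by the Cauchy--Schwarz inequality.

Follow the strategy of Lemma~\ref{lem:track} with $\eta=1/2$, and liquidate at
$\zeta$. Its liquidation value computed with $\bar S$ has expected logarithm at
least $-C$. Its leverage has the sign of $\kappa$, and $|\pi|\ge|q|/2$. On
$\{\tau\le T\}$, \eqref{eq:jump} then gives
$L_\tau\ge\bar X_\tau(1+|\kappa q_\tau|/4)$. So the strategy is in $\cA_0$, and by
\eqref{eq:comp},
\[
\EE\ln L_\zeta\ge-C+\EE\int\ln(1\vee|q|)\,d\Lambda .
\]
Finally, $\log_2(1\vee|q|)\ge\sum_j\one_{O_j}$. By \eqref{eq:capture}, the last
expectation is at least
\[
\ln2\sum_{j=1}^n\EE F^b(2^j)\ge\int_2^{2^{n+1}}\EE F^b(x)\frac{dx}x
\ge I^b(\eps)-\ln16 .
\]

\emph{Upper bound.} Take a strategy with $L\ge1/2$, and use the notation of
\eqref{eq:levels} with $r=2$. The process $\pi$ is predictable. By
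\eqref{eq:jump}, \eqref{eq:levels} and \eqref{eq:comp},
\[
\EE\ln X_\zeta\le C+\EE\ln\bar X_\zeta+\ln2\;\EE\sum_j\int\chi_j\,d\Lambda .
\]
Let $\theta\in(0,1)$. Apply Lemma~\ref{lem:utv}(i) to
$Y^j=\Lambda-\theta^2x_j^2\iota$ with $c=\theta\eps x_j$, and put
$R^j:=(Y^j-g^j)/(\theta\eps x_j)$. Then
\[
\int\chi_j\,d\Lambda\le\theta^2x_j^2\int\chi_j\,dt+F^b(\theta x_j)
+\theta\eps x_j\int\chi_j\,dR^j .
\]
We sum over $j$ and use \eqref{eq:levels}, Lemma~\ref{lem:levels} and
\eqref{eq:upper}. This yields
\begin{align*}
\EE\ln X_\zeta\le{}&C+\ln2\sum_j\EE F^b(\theta x_j)
-\Big(\frac12-C\theta\Big)\eps\,\EE\sum|\Delta\pi|\\
&+\EE\int_0^\zeta\Big(C|\pi||\mu+\sigma\alpha|
-\Big(\frac{\sigma^2}2-C\theta\Big)\pi^2\Big)dt .
\end{align*}
Fix $\theta$ so small that $C\theta\le\min\{1/2,\sigma^2/4\}$. Completing the square
shows that the last term is at most $C$. It remains to note that
\[
\ln2\sum_j\EE F^b(\theta x_j)\le\int_{\theta/2}^{\theta/\eps}\EE F^b(x)\frac{dx}x
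\le\ln(2/\theta)+I^b(\eps).\qedhere
\]
\end{proof}

The two parts add up.

\begin{Corollary}\label{cor:split}
For every $\tau$ and every $\eps\le\eps_0$,
\[
V^b(\eps)+V^a(\eps)\le V(\eps)\le V^b(\eps)+V^a(\eps)+C .
\]
\end{Corollary}
\begin{proof}
For the first inequality, liquidate at $\zeta$ and reinvest the proceeds in an
after-default strategy. For the second, let $\varphi\in\cA_0$ satisfy $L\ge1/2$.
The holdings $\varphi_\zeta/(2X_\zeta)$ can be acquired at time $\zeta$ for the price
$(X_\zeta+\eps|\varphi^1_\zeta|S_\zeta)/(2X_\zeta)\le1$. So $\varphi/(2X_\zeta)$ defines an
after-default strategy, and $\EE\ln L_T\le\ln2+\EE\ln X_\zeta+V^a(\eps)$. Now apply
Theorem~\ref{th:before}.
\end{proof}

\begin{Remark}\label{rk:zero}
Write $d\Lambda=\lambda\,dt+d\Lambda^\perp$, where $\Lambda^\perp$ is the singular part,
atoms included. As $\eps\downarrow0$, $F^b(x)$ increases to
$\Lambda^\perp_T+\int_0^\zeta(\lambda-x^2)^+dt$. Hence $V^b(\eps)\to\infty$ unless
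$\Lambda^\perp=0$, which agrees with the role of the intensity hypothesis in
\cite{SDD}. If $\Lambda^\perp=0$, then
$\EE F^b(x)\le\EE\int_0^\zeta(\lambda-x^2)^+dt$, and the right-hand side tends to $0$
as $x\to\infty$. So $V^b(\eps)=o(\ln(1/\eps))$ in that case.
\end{Remark}

\section{Vanishing Transaction Costs}\label{sec:small}
On $\{\tau\le T\}$, define the lower and upper local dimensions of the compensator
at default by
\[
\underline d:=\liminf_{\delta\downarrow0}\frac{\ln(\Lambda_\tau-\Lambda_{\tau-\delta})}{\ln\delta},
\qquad
\overline d:=\limsup_{\delta\downarrow0}\frac{\ln(\Lambda_\tau-\Lambda_{\tau-\delta})}{\ln\delta}.
\]
Let $f(d):=(1-d)^+/(1+d)$ for $d\ge0$, with $f(\infty):=0$.

\begin{Theorem}\label{th:dim}
For every random time $\tau$,
\[
\EE[f(\overline d);\,\tau\le T]\le\liminf_{\eps\downarrow0}\frac{V^b(\eps)}{\ln(1/\eps)}
\le\limsup_{\eps\downarrow0}\frac{V^b(\eps)}{\ln(1/\eps)}
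\le\EE[f(\underline d);\,\tau\le T].
\]
\end{Theorem}
\begin{proof}
Consider the one-sided maximal function
\[
M_t:=\sup\big\{x>0:\Lambda_t-\Lambda_s>x^2(t-s)+\eps x\text{ for some }s\in[0,t)\big\},
\qquad\sup\emptyset:=0 .
\]
It is predictable, since $s$ may be taken rational. We claim that, for $K>2$,
\begin{equation}\label{eq:max}
(1-2/K)\,\Lambda(\{M>Kx\})\le F^b(x)\le\Lambda(\{M>x\}).
\end{equation}
For the second inequality, put $Y=\Lambda-x^2\iota$, and let $(u,v]$ satisfy
$Y_v-Y_u>\eps x$. Let $w:=\sup\{t\in[u,v]:Y_t-Y_u\le\eps x\}$. If $Y_w-Y_u\le\eps x$,
then $(w,v]\subset\{M>x\}$. Otherwise $Y_{w-}-Y_u\le\eps x$ and
$[w,v]\subset\{M>x\}$. In both cases,
$\Lambda((u,v]\cap\{M>x\})\ge Y_v-Y_u-\eps x$. Sum over disjoint intervals.

For the first inequality, $\{M>Kx\}$ is covered by intervals $I=(s,t]$ with
$\Lambda(I)>K(x^2|I|+\eps x)$. Any union of such half-open intervals is the union
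of countably many of them, so it suffices to consider a finite union $O$. Choose a
minimal subcover of $O$. In it, each point is covered at most twice. If $O$ has
$k$ components, then $x^2|O|+\eps xk\le2\Lambda(O)/K$. Using these components in
the definition of $F^b$ gives $F^b(x)\ge(1-2/K)\Lambda(O)$, and \eqref{eq:max}
follows.

Put $m_\eps:=\ln\big((1\vee M_\tau)\wedge\eps^{-1}\big)$ on $\{\tau\le T\}$. Integrating
\eqref{eq:max} against $dx/x$ and using \eqref{eq:comp} gives
\begin{equation}\label{eq:sandwich}
(1-2/K)\big(\EE[m_\eps;\,\tau\le T]-\ln K\big)\le I^b(\eps)\le\EE[m_\eps;\,\tau\le T].
\end{equation}
We now estimate $m_\eps$ path by path. Suppose that $\overline d<d<1$, and take
$\delta=\eps^{2/(1+d)}$ and $x=\frac12\eps^{-f(d)}$. For small $\eps$,
\[
\Lambda_\tau-\Lambda_{\tau-\delta}\ge\delta^d>x^2\delta+\eps x ,
\]
so $M_\tau\ge\frac12\eps^{-f(d)}$. Suppose next that $0\le d<1$, and that $d=0$ or
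$d<\underline d$. Then $\Lambda_\tau-\Lambda_{\tau-\delta}\le Q\delta^d$ for all
$\delta\in(0,\tau]$, with a finite random constant $Q$. Since
$x^2\delta+\eps x\ge\delta^dx^{1+d}\eps^{1-d}$, we get
$M_\tau\le Q^{1/(1+d)}\eps^{-f(d)}$.

Thus all limit points of $m_\eps/\ln(1/\eps)$ lie in
$[f(\overline d),f(\underline d)]$, and this ratio takes values in $[0,1]$. Apply
Fatou's lemma in \eqref{eq:sandwich}, let $K\to\infty$, and use
Theorem~\ref{th:before}.
\end{proof}

We turn to the two examples of \cite{SDD}. In both, $\bF$ is the filtration of
$W$, $\tau<T$ a.s., and we write $\ell:=T-\tau$. The facts quoted about them are
classical, see \cite[Section~5.6]{JYC} and \cite{SDD}.

\begin{Example}\label{ex:max}
Let $\tau$ be the time at which $W$ attains its maximum on $[0,T]$. With
$W^*_t:=\max_{s\le t}W_s$, the compensator is
\[
d\Lambda_t=\one_{\{t\le\tau\}}\sqrt{\frac{2}{\pi(T-t)}}\;dW_t^* .
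\]
Given $\tau$, the processes $(W_\tau-W_{\tau-t})_{t\le\tau}$ and
$(W_\tau-W_{\tau+t})_{t\le\ell}$ are independent Brownian meanders \cite{De}. The law
of a meander is equivalent to that of a three-dimensional Bessel process
\cite{Imh}. The latter is $t^{1/2+o(1)}$ as $t\downarrow0$, by the law of the
iterated logarithm and the Dvoretzky--Erd\H os test. Since
\[
W^*_\tau-W^*_{\tau-\delta}=\inf_{\delta\le t\le\tau}(W_\tau-W_{\tau-t}),
\]
we get $\underline d=\overline d=1/2$. Theorems~\ref{th:dim} and~\ref{th:after},
Corollary~\ref{cor:split} and Lemma~\ref{lem:ex} below give
\[
V^b(\eps)\sim\tfrac13\ln\tfrac1\eps,\qquad V^a(\eps)\sim\ln\tfrac1\eps,\qquad
V(\eps)\sim\tfrac43\ln\tfrac1\eps .
\]
\end{Example}

\begin{Example}\label{ex:half}
Let $\tau:=\sup\{t\le T:W_t=W_T/2\}$. This time has an intensity, so
$V^b(\eps)=o(\ln(1/\eps))$ by Remark~\ref{rk:zero}. Given $\tau$ and the path up to
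$\tau$, the process $(|W_{\tau+t}-W_\tau|)_{t\le\ell}$ is a three-dimensional Bessel
bridge from $0$ to $|W_\tau|$. Theorem~\ref{th:after}, Corollary~\ref{cor:split} and
Lemma~\ref{lem:ex} give
\[
V(\eps)\sim V^a(\eps)\sim2\ln\tfrac1\eps .
\]
\end{Example}

\begin{Lemma}\label{lem:ex}
Assumption~\ref{ass} holds in both examples. Moreover, $I^a(\eps)\sim\ln(1/\eps)$ in
Example~\ref{ex:max}, and $I^a(\eps)\sim2\ln(1/\eps)$ in Example~\ref{ex:half}.
\end{Lemma}
\begin{proof}
In both cases, $\rho_v:=|W_{\tau+\ell v}-W_\tau|/\sqrt\ell$ can be represented as
\[
\rho_v=|yve_1+\beta_v|,\qquad0\le v\le1 .
\]
Here $e_1$ is a unit vector, and $\beta$ is a standard Brownian bridge in
$\mathbb R^3$, independent of $y>0$. In Example~\ref{ex:max}, $y$ has the Rayleigh
law \cite{Imh}. In Example~\ref{ex:half}, $y=|W_\tau|/\sqrt\ell$. In that case the
last-exit decomposition shows that $(\tau,W_\tau)$ has the density
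\[
(t,a)\longmapsto\frac{|a|}{\pi\sqrt{t(T-t)^3}}
\exp\Big(-\frac{a^2}{2t}-\frac{a^2}{2(T-t)}\Big),
\]
so that $\EE y^2\le C\int_0^T(t(T-t))^{-1/2}dt<\infty$.

After $\tau$, $W$ is a $\bG$-semimartingale with $dA=\alpha\,dt$. Up to a sign that
is known at $\tau$, the process $\bar\alpha_v:=\sqrt\ell\,\alpha_{\tau+\ell v}$ is the
drift of the meander or of the Bessel bridge, namely
\[
\frac1{\rho_v}\psi_1\Big(\frac{\rho_v}{\sqrt{1-v}}\Big)
\qquad\text{or}\qquad
\frac1{\rho_v}\psi_2\Big(\frac{y\rho_v}{1-v}\Big)+\frac{y-\rho_v}{1-v}.
\]
The functions $\psi_1(z)=ze^{-z^2/2}/\int_0^ze^{-w^2/2}dw$ and
$\psi_2(z)=2z/(e^{2z}-1)$ take values in $(0,1]$ and tend to $1$ as $z\downarrow0$.
Put $k:=0$ in Example~\ref{ex:max} and $k:=1$ in Example~\ref{ex:half}.

\emph{Upper bound.} For fixed $v$, write $\beta_v=\sqrt{v(1-v)}\,\mathsf N$, with
$\mathsf N$ standard Gaussian in $\mathbb R^3$. For $z\in\mathbb R^3$ we have
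$\EE|z+\mathsf N|^{-2}\le\EE|\mathsf N|^{-2}=1$, and the left-hand side tends to $0$ as
$|z|\to\infty$. So $v(1-v)\EE\rho_v^{-2}$ is at most $1$ and tends to $0$ as
$v\uparrow1$. The variable $\sqrt{v(1-v)}\,|y-\rho_v|/(1-v)$ is at most
$y+|\mathsf N|$. It tends to $0$ as $v\downarrow0$, and to $|\mathsf N\cdot e_1|$ as
$v\uparrow1$. Consequently $v(1-v)\EE\bar\alpha_v^2$ is bounded, with upper limit at
most $1$ at $v=0$ and at most $k$ at $v=1$.

Now $F^a(x,\eps)\le\int(|\alpha|-x)^+dt$, and
$\int_0^{1/\eps}(|\alpha|-x)^+dx\le\min\{\alpha^2/2,|\alpha|/\eps\}$. Hence
\[
I^a(\eps)\le\frac12\int_{\eps^2}^{1-\eps^2}\EE\bar\alpha_v^2\,dv
+\frac{\sqrt T}\eps\int_{[0,\eps^2]\cup[1-\eps^2,1]}\EE|\bar\alpha_v|\,dv
\le(1+k+o(1))\ln\frac1\eps .
\]

\emph{Lower bound.} For disjoint intervals $I$ we have
$F^a(x,\eps)\ge\sum_I(|\int_I\alpha\,dt|-\eps-x|I|)^+$. Fix $r>1$, and consider
$I=(\tau+\ell s,\tau+\ell rs]$. After the change of variable $z=x\sqrt{\ell s}$, its
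contribution to $I^a(\eps)$ is
\[
\EE\int_0^{1/\eps'}\big(Q_s-\eps'-(r-1)z\big)^+dz,\qquad
Q_s:=\Big|\int_1^r\sqrt s\,\bar\alpha_{su}\,du\Big|,\quad
\eps':=\frac\eps{\sqrt{\ell s}} .
\]
As $s\downarrow0$, the process $(\rho_{su}/\sqrt s)_{1\le u\le r}$ converges in law to a
three-dimensional Bessel process $\rho^*$. So $Q_s$ converges in law to
$Q:=\int_1^rdu/\rho^*_u$. By Fatou's lemma, the lower limit of the contribution, as
$s\to0$ and $\eps/\sqrt s\to0$, is at least $\EE Q^2/(2(r-1))$.

We take for $s$ the powers of $1/r$ between $\eps^2\ln(1/\eps)$ and
$1/\ln(1/\eps)$. There are $(2+o(1))\ln(1/\eps)/\ln r$ of them, and they contribute at
least
\[
\Big(\frac{\EE Q^2}{(r-1)\ln r}-o(1)\Big)\ln\frac1\eps .
\]
By Fatou's lemma again, the fraction has lower limit at least
$\EE(\rho_1^*)^{-2}=1$ as $r\downarrow1$.

In Example~\ref{ex:half} we also use the intervals $(T-\ell rs,T-\ell s]$. There
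$\sqrt s\,\bar\alpha_{1-su}$ converges in law, up to its sign, to $B_u/u$, where $B$ is a
Brownian motion. The same argument applies with $Q=|\int_1^rB_u\,du/u|$. Since
$\EE B_1^2=1$, it gives a second term $(1-o(1))\ln(1/\eps)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
In the market \eqref{eq:price}, any positive transaction cost is enough for an
optimal portfolio to exist, whatever the default time. Up to and including
default, the logarithmic value is determined within a constant by the paths of
the compensator, and following the target \eqref{eq:target} attains it within a
constant. When the compensator has a local dimension at default, that dimension
determines the coefficient of $\ln(1/\eps)$. After default, the information drift
plays the corresponding role, under Assumption~\ref{ass} and in the slowly varying
regime. Together these results give the leading order of the value for default at
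the Brownian maximum, the case left without an admissible solution in \cite{SDD}.

We have not treated Poisson jumps in the price, which can bound the leverage and
change the rates. Our quantitative results are restricted to logarithmic utility.
After default, \eqref{eq:after} does not identify the leading order when $I^a$ grows
like a power of $1/\eps$.

\begin{thebibliography}{99}\small
\bibitem{AC} F.~Alharbi and T.~Choulli. Log-optimal portfolio after a random time:
existence, description and sensitivity analysis. arXiv:2204.03798.
\bibitem{AIS} J.~Amendinger, P.~Imkeller and M.~Schweizer. Additional logarithmic
utility of an insider. \emph{Stochastic Process. Appl.} 75 (1998).
\bibitem{ADI} S.~Ankirchner, S.~Dereich and P.~Imkeller. The Shannon information of
filtrations and the additional logarithmic utility of insiders. \emph{Ann.
Probab.} 34 (2006).
\bibitem{BBE} M.~L.~Bedini, R.~Buckdahn and H.-J.~Engelbert. Unexpected default in
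an information based model. arXiv:1611.02952.
\bibitem{CS} L.~Campi and W.~Schachermayer. A super-replication theorem in
Kabanov's model of transaction costs. \emph{Finance Stoch.} 10 (2006).
\bibitem{Ch} A.~Chambolle. Total variation minimization and a class of binary MRF
models. \emph{Lecture Notes in Comput. Sci.} 3757, Springer, 2005.
\bibitem{CY} T.~Choulli and S.~Yansori. Log-optimal portfolio and num\'eraire
portfolio for market models stopped at a random time. arXiv:1810.12762.
\bibitem{CzS} C.~Czichowsky and W.~Schachermayer. Portfolio optimisation beyond
semimartingales: shadow prices and fractional Brownian motion. \emph{Ann. Appl.
Probab.} 27 (2017).
\bibitem{De} I.~V.~Denisov. A random walk and a Wiener process near a maximum.
\emph{Theory Probab. Appl.} 28 (1984).
\bibitem{EJJ} N.~El Karoui, M.~Jeanblanc and Y.~Jiao. What happens after a default:
the conditional density approach. \emph{Stochastic Process. Appl.} 120 (2010).
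\bibitem{FJS} C.~Fontana, M.~Jeanblanc and S.~Song. On arbitrages arising with honest
times. \emph{Finance Stoch.} 18 (2014).
\bibitem{Gu} P.~Guasoni. Optimal investment with transaction costs and without
semimartingales. \emph{Ann. Appl. Probab.} 12 (2002).
\bibitem{Imh} J.-P.~Imhof. Density factorizations for Brownian motion, meander and
the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21
(1984).
\bibitem{Im} P.~Imkeller. Random times at which insiders can have free lunches.
\emph{Stoch. Stoch. Rep.} 74 (2002).
\bibitem{JaS} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic
Processes}. Second edition, Springer, 2003.
\bibitem{JS} K.~Jane\v cek and S.~E.~Shreve. Asymptotic analysis for optimal
investment and consumption with transaction costs. \emph{Finance Stoch.} 8 (2004).
\bibitem{JYC} M.~Jeanblanc, M.~Yor and M.~Chesney. \emph{Mathematical Methods for
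Financial Markets}. Springer, 2009.
\bibitem{Je} T.~Jeulin. \emph{Semi-martingales et grossissement d'une filtration}.
Lecture Notes in Math. 833, Springer, 1980.
\bibitem{JP} Y.~Jiao and H.~Pham. Optimal investment with counterparty risk: a
default-density model approach. \emph{Finance Stoch.} 15 (2011).
\bibitem{KM} J.~Kallsen and J.~Muhle-Karbe. The general structure of optimal
investment and consumption with small transaction costs. \emph{Math. Finance} 27
(2017).
\bibitem{LP} M.~Lifshits and A.~Podchishchailov. Asymptotic distribution of the
derivative of the taut string accompanying Wiener process. arXiv:2411.04690.
\bibitem{Lo1} R.~M.~\L ochowski. Truncated variation, upward truncated variation and
downward truncated variation of Brownian motion with drift: their characteristics
and applications. arXiv:0912.4533.
\bibitem{Lo2} R.~M.~\L ochowski. On pathwise uniform approximation of processes with
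c\`adl\`ag trajectories by processes with minimal total variation. arXiv:1106.3199.
\bibitem{SDD} J.~A.~Salmer\'on, G.~Di Nunno and B.~D'Auria. Before and after default:
information and optimal portfolio via anticipating calculus. arXiv:2208.07163.
\end{thebibliography}

\appendix
\section{Truncated variation and trading: proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:utv}]
The function $Y$ oscillates by at least $c$ on each of the disjoint intervals
$[b_{i-1},a_i]$, so $N$ is finite. On $[b_{i-1},a_i)$, the rise of $Y$ above its
running infimum is less than $c$. This gives the first inequality in (ii). The fall
of $Y$ below its running supremum since $a_i$ has no upward jumps. So it is at most
$c$ at $b_i$, and it equals $c$ there if $b_i<t_1$. This gives the second inequality.

Define
\[
g_t:=\inf_{[b_{i-1},t]}Y\quad\text{on }[b_{i-1},a_i),\qquad
g_t:=\sup_{[a_i,t]}Y-c\quad\text{on }[a_i,b_i],
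\]
where the first formula is also used on $[b_N,t_1]$ if $b_N<t_1$. The two formulas
agree at each $b_i<t_1$, and $0\le Y-g\le c$. The function $g$ is nonincreasing on
intervals of the first kind. Over $[a_i,b_i]$, the jump at $a_i$ included, it
increases from $\underline y_i$ to $\overline y_i-c$. Since $Y_v-Y_u-c\le g_v-g_u$, we
obtain $\UTV^c(Y)\le\sum_i(\overline y_i-\underline y_i-c)$.

Choose $u_i\in[b_{i-1},a_i)$ and $v_i\in[a_i,b_i]$ such that $Y_{u_i}$ and $Y_{v_i}$ are
arbitrarily close to $\underline y_i$ and $\overline y_i$. The intervals $(u_i,v_i]$ give
the reverse inequality, which proves (i). With threshold $c/2$, they also give the
first bound in (iii). By (ii), the intervals $(u_i,b_i]$ give
\[
\UTV^{c/2}(Y+\gamma\iota)\ge
\sum_i\big(\overline y_i-c-\underline y_i+\gamma(b_i-a_i)-c/2\big),
\]
which is the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
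Let $\xi$ start from $1$ at $T_0$ and solve
\[
d\xi=\xi(1-\xi q)\Big(\frac{dP}P-\sigma^2\xi q\,dt\Big),
\]
except that it is reset to $1$ whenever $|\xi-1|$ reaches $\eta$. On an interval
$(s,t]$ that contains no reset and no jump of $q$, the solution is
\[
\xi_t=\frac{\xi_{s+}P_t/P_s}{1+\xi_{s+}q_t(P_t/P_s-1)} .
\]
Since $q$ is bounded and $\ln P$ is uniformly continuous, there are finitely many
resets.

By \eqref{eq:dyn}, $\pi:=\xi q$ is the leverage of a simple strategy that trades only
at the resets and at the jumps of $q$. We have $\eps|\pi|\le\frac32\eta^2<\frac12$, so
$L>0$. The trades at the jumps of $q$, the final liquidation included, lower $\ln X$ by
at most $3\eps\Var(q)$ in total. Each reset lowers it by at most $2\eps\eta|q|$.

To count the resets, consider the nonnegative process $|q|(\xi-1)^2$, which starts
from $0$. It falls by $\eta^2|q|$ at each reset, and rises by at most $\eta^2|\Delta q|$ at
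each jump of $q$. In between, its differential is
$|q|(2(\xi-1)\,d\xi+d\langle\xi\rangle)$. As $|\xi(1-\xi q)|\le C(1+|q|)$, taking
expectations gives
\[
\eta^2\,\EE\sum_{\text{resets}}|q|\le\eta^2\,\EE\Var(q)
+C\,\EE\int|q|\Big(\eta(1+|q|)|dD|+(1+|q|)^2dt\Big).
\]
Multiply by $2\eps/\eta$ and use $\eps(1+|q|)\le\eta^2$. The expected cost of the resets
is then at most
\[
\eps\,\EE\Var(q)+C\eta\,\EE\int\big(|q||dD|+(1+q^2)dt\big).
\]
Finally, $|\pi-q|\le\eta|q|$ and $|\pi^2-q^2|\le3\eta q^2$. Substituting these bounds in
the first equation of \eqref{eq:dyn} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $\pi^+$ be the right-continuous version of $\pi$, with no trade at $T_1$, and put
$G^j:=\chi(\pi^+/x_j)$. Then $G^j$ is a semimartingale with $G^j_-=\chi_j$. Integration by
parts gives
\[
\int_{(T_0,T_1]}\chi_j\,dR^j\le1+\sum|\Delta G^j|-\int R^j_-\,d(G^j)^c ,
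\]
where $(G^j)^c$ is $G^j$ minus the sum of its jumps. We multiply by $\eps x_j$, sum over
$j$, and estimate the three terms.

The first term gives $\eps\sum_jx_j\le r/(r-1)$. The first two derivatives of
$\chi(\cdot/x_j)$ vanish outside the disjoint sets $\{x_j<|\cdot|<rx_j\}$. Hence the
second term gives at most $C_r\eps\sum|\Delta\pi|$.

For the third term we use It\^o's formula and \eqref{eq:dyn}. The stochastic integrals
have bounded integrands, so they have zero mean. At each time at most one index $j$
contributes, and only when $|\pi|>1$. For this index,
\[
x_j\Big|\frac d{d\pi}\chi(\pi/x_j)\Big|\le C_r,\qquad
x_j\Big|\frac{d^2}{d\pi^2}\chi(\pi/x_j)\Big|\le\frac{C_r}{|\pi|},\qquad
|\pi(1-\pi)|\le2\pi^2 .
\]
The finite variation part is therefore at most
$C_r\eps\int(\pi^2|dD|+|\pi|^3dt)$. Since $\eps|\pi|\le1$, the lemma follows.
\end{proof}

\end{document}
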